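# On the Convergence of Han's Hybrid Generalized Proximal Point Algorithm: A Counterexample and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han (J. Global Optim. 26 (2003) 125) stated that his hybrid Bregman proximal algorithm converges to a solution of every solvable variational inequality with a continuous paramonotone mapping. We show that this statement is false: it fails for a linear program on a triangle with the entropy as Bregman function. We then give a short, self-contained proof of a corrected theorem. Under Han's hypotheses the iterates always converge. Their limit is a solution if it is an interior point, or if the feasible set is a non-obtuse polyhedron and the Bregman function is differentiable along its segments. If a suitable vanishing term is added to the step length, the limit is a solution under Han's hypotheses alone.

**AMS subject classifications:** 90C30, 90C33, 65K05

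**Key words:** Bregman functions; Counterexamples; Paramonotone operators; Proximal point algorithms; Variational inequalities

## 1. Introduction

Let $\Omega\subset R^n$ be closed and convex and let $F:\Omega\to R^n$. The variational inequality problem VIP$(F,\Omega)$ asks for $x^*\in\Omega$ with

$$\langle F(x^*),x-x^*\rangle\ge 0,\qquad \forall x\in\Omega. \tag{1}$$

Proximal point methods [10] replace (1) by a sequence of regularized problems. When the regularization comes from a Bregman function whose gradient blows up on $\partial\Omega$, these problems become systems of equations [2, 12]. Solodov and Svaiter [11] showed that a fixed relative error can be tolerated in the classical subproblem if it is followed by a projection onto a separating hyperplane. Han [7] combined an inexact Bregman subproblem with a Euclidean projection step. His main result, [7, Theorem 3.6], asserts convergence to a solution for continuous paramonotone $F$.

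That theorem cannot be proved as stated, because it is false. Its proof treats boundary cluster points by two lemmas [7, Lemmas 3.4 and 3.5] quoted from Censor, Iusem and Zenios [3], who study a different iteration. Both lemmas fail for Han's iterates. We know of no earlier correction.

In this paper we refute the theorem and give an elementary proof of the following replacement (Theorem 3.5). Han's hypotheses are assumed throughout.

- Han's iterates always converge, and an interior limit is a solution.
- His full conclusion holds for the **unchanged algorithm** when $\Omega$ is a non-obtuse polyhedron and the Bregman function is differentiable along segments of $\Omega$. This covers complementarity problems with the entropy, the setting of the experiments in [7].
- His full conclusion holds with **no extra hypothesis** if the step length is increased by a vanishing, nonsummable term.

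Neither condition in the second item can be dropped. For the entropy of a polytope, non-obtuseness is necessary and sufficient.

The proof rests on one alternative: the step lengths are summable or they are not. It uses no result from [3] or [7], but several of its ideas are known. The distance estimate in Lemma 3.1 adapts [7, Lemma 3.1] and [11]. The nonsummable case, and the added step length, follow the direct method of Bello Cruz and Iusem [1]. Paramonotonicity is used as in [3]. The sign argument for the normals in Lemma 3.4 is the usual one for bases of root systems [8, Section 10.1].

Two recent papers treat related boundary phenomena for other algorithms. Chen, Li and So [4] show that Bregman methods can stall near non-stationary boundary points for arbitrarily long finite times. Chen and So [5, Proposition 2] show that, under relative smoothness, the limit of a convergent entropic projected gradient sequence on a standard-form polyhedron is nevertheless critical. In our examples the limit itself is not a solution.

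Section 2 fixes the hypotheses, Section 3 proves convergence, Section 4 contains the counterexamples, and Section 5 concludes. We write $\Omega^*$ for the solution set of (1) and $P$ for the Euclidean projection onto $\Omega$.

## 2. Preliminaries

The projection $P$ is nonexpansive and satisfies

$$\langle z-Pz,\,u-Pz\rangle\le 0,\qquad \forall z\in R^n,\ u\in\Omega. \tag{2}$$

The mapping $F$ is *paramonotone* on $\Omega$ if, for $x,y\in\Omega$, we have $\langle F(x)-F(y),x-y\rangle\ge0$, with equality only when $F(x)=F(y)$. Constant mappings are paramonotone.

For $h:\Omega\to R$ put $D_h(u,y)=h(u)-h(y)-\langle\nabla h(y),u-y\rangle$. As in [7], $h$ is a *Bregman function with zone* $\operatorname{int}\Omega$ if:

- **B1.** $h$ is continuous and strictly convex on $\Omega$.
- **B2.** $h$ is continuously differentiable on $\operatorname{int}\Omega$.
- **B3.** $D_h(u,\cdot)$ has bounded sublevel sets for each $u\in\Omega$.
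- **B4.** $D_h(u,y^k)\to0$ whenever $y^k\in\operatorname{int}\Omega$ and $y^k\to u$.

Han makes two further assumptions.

- **A1.** For $x\in\operatorname{int}\Omega$ and $c>0$, the equation $c(F(y)+\nabla h(y)-\nabla h(x))+y-x=0$ has a solution $y\in\operatorname{int}\Omega$.
- **A2.** If $x,y^k\in\operatorname{int}\Omega$ and $y^k$ tends to a point of $\partial\Omega$, then $\langle\nabla h(y^k),y^k-x\rangle\to+\infty$.

The hypotheses of [7, Theorem 3.6] are then the following.

**(H)** $\Omega$ is closed and convex with nonempty interior, $F$ is continuous and paramonotone, $\Omega^*\ne\emptyset$, and $h$ satisfies B1–B4, A1 and A2.

We always write a polyhedron as

$$\Omega=\{x: s_i(x)\ge0,\ i=1,\dots,m\},\qquad s_i(x)=\langle a_i,x\rangle-b_i,\quad a_i\ne0. \tag{3}$$

Its *entropy* is $\eta=\sum_i s_i\log s_i$, where $0\log0=0$.

**DEFINITION 2.1.** The polyhedron (3) is *non-obtuse* if $\langle a_i,a_j\rangle\le0$ for all $i\neq j$. A function $h$ is *differentiable along segments* if $\tau\mapsto h(x+\tau w)$ is differentiable at $0$ whenever $x\pm w\in\Omega$.

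Orthants and boxes are non-obtuse. The entropy is differentiable along segments, because on an open segment in $\Omega$ each $s_i$ is either positive or identically zero. For the same reason, so is every separable Bregman function on a box.

## 3. The algorithm and its convergence

We include an optional sequence $\{\varepsilon_k\}$ in the algorithm. **Han's algorithm is the case $\varepsilon_k\equiv0$.**

**Algorithm.**

**S0.** Fix $0<\underline c<\bar c$, $t,\sigma\in(0,1)$, $x^0\in\operatorname{int}\Omega$, and numbers $\varepsilon_k\ge0$ with $\sum\varepsilon_k^2<\infty$.

**S1.** Take $c_k\in[\underline c,\bar c]$ and $y^k\in\operatorname{int}\Omega$ such that, with $g^k=F(y^k)$,

$$c_k\big(g^k+\nabla h(y^k)-\nabla h(x^k)\big)+y^k-x^k=r^k,\qquad \|r^k\|\le\sigma\|x^k-y^k\|. \tag{4}$$

**S2.** Put

$$\lambda_k=\frac{\langle g^k,x^k-y^k\rangle}{\|g^k\|^2},\qquad \beta_k=\frac{\varepsilon_k}{1+\|g^k\|},\qquad \mu_k=\lambda_k+\beta_k,$$

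with $\lambda_k=0$ if $g^k=0$, and set

$$z^k=x^k-\mu_kg^k,\qquad x^{k+1}=tx^k+(1-t)Pz^k. \tag{5}$$

Our $\lambda_k$ is $c_k\alpha_k$ in the notation of [7]. Step S1 is possible by A1, and $x^{k+1}\in\operatorname{int}\Omega$ because $t>0$. Taking the inner product of (4) with $x^k-y^k$ gives, with $\nu=(1-\sigma)/\bar c$,

$$\lambda_k\|g^k\|^2=\langle g^k,x^k-y^k\rangle\ge\langle\nabla h(x^k)-\nabla h(y^k),x^k-y^k\rangle+\nu\|x^k-y^k\|^2. \tag{6}$$

Both terms on the right are nonnegative, so $\lambda_k\ge0$. In the four lemmas below we assume (H).

**LEMMA 3.1.** *Let $u\in\Omega^*$ and $\delta_k=\langle g^k,y^k-u\rangle$. Then $\|x^k-u\|$ converges, $\delta_k\ge0$, and $\sum\mu_k\delta_k<\infty$. Moreover, $\{y^k\}$ and $\{g^k\}$ are bounded, and $x^k-y^k\to0$.*

*Proof.* By monotonicity, $\delta_k\ge\langle F(u),y^k-u\rangle\ge0$. Since $\langle g^k,x^k-u\rangle=\delta_k+\lambda_k\|g^k\|^2$,

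$$\|z^k-u\|^2=\|x^k-u\|^2-2\mu_k\delta_k+(\beta_k^2-\lambda_k^2)\|g^k\|^2.$$

Now use the convexity of $\|\cdot\|^2$, the nonexpansiveness of $P$, and $\beta_k\|g^k\|\le\varepsilon_k$ to obtain

$$\|x^{k+1}-u\|^2+(1-t)\big(2\mu_k\delta_k+\lambda_k^2\|g^k\|^2\big)\le\|x^k-u\|^2+\varepsilon_k^2.$$

Thus $\|x^k-u\|^2+\sum_{j\ge k}\varepsilon_j^2$ is nonincreasing, and $\|x^k-u\|$ converges. Summation gives $\sum\mu_k\delta_k<\infty$ and $\lambda_k\|g^k\|\to0$.

By (6) and monotonicity, $\nu\|x^k-y^k\|^2\le\langle F(x^k),x^k-y^k\rangle$, so $\nu\|x^k-y^k\|\le\|F(x^k)\|$. As $\{x^k\}$ is bounded and $F$ is continuous, $\{y^k\}$ and $\{g^k\}$ are bounded. Finally, (6) gives $\nu\|x^k-y^k\|^2\le\lambda_k\|g^k\|^2\to0$. □

**LEMMA 3.2.** *If $\sum\mu_k=\infty$, then $\{x^k\}$ converges to a solution.*

*Proof.* Fix $u\in\Omega^*$. By Lemma 3.1 there is a subsequence along which $\delta_k\to0$ and both $x^k$ and $y^k$ tend to some $\bar x\in\Omega$. Hence

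$$0=\langle F(\bar x),\bar x-u\rangle\ge\langle F(u),\bar x-u\rangle\ge0.$$

Paramonotonicity yields $F(\bar x)=F(u)$, and therefore $\langle F(\bar x),x-\bar x\rangle=\langle F(u),x-u\rangle\ge0$ for all $x\in\Omega$. So $\bar x\in\Omega^*$. By Lemma 3.1, $\|x^k-\bar x\|$ converges, and the subsequence shows that its limit is $0$. □

**LEMMA 3.3.** *If $\sum\mu_k<\infty$, then $x^k$, $y^k$ and $z^k$ converge to a common point $\bar x\in\Omega$, and*

$$\nabla h(x^k)-\nabla h(y^k)\to F(\bar x). \tag{7}$$

*Proof.* We have $\|x^{k+1}-x^k\|\le\|z^k-x^k\|=\mu_k\|g^k\|$, which is summable. So $x^k$ and $z^k$ converge to the same point, as does $y^k$ by Lemma 3.1. Divide (4) by $c_k\ge\underline c$ and let $k\to\infty$ to get (7). □

**LEMMA 3.4.** *Suppose that $\sum\mu_k<\infty$, that $\Omega$ is a non-obtuse polyhedron, and that $h$ is differentiable along segments. Then the limit $\bar x$ is a solution.*

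*Proof.* Put $g=F(\bar x)$, $I=\{i:s_i(\bar x)=0\}$ and $V=\operatorname{span}\{a_i:i\in I\}$.

We first show that $g\in V$. Let $w\perp V$, so that $\bar x\pm\tau w\in\Omega$ for small $\tau>0$. For $y\in\operatorname{int}\Omega$, the inequality $D_h(\bar x\pm\tau w,y)\ge0$ reads

$$\pm\tau\langle\nabla h(y),w\rangle\le h(\bar x\pm\tau w)-h(\bar x)+D_h(\bar x,y).$$

Add the case $(+,\,y=x^k)$ to the case $(-,\,y=y^k)$ and let $k\to\infty$. By (7) and B4,

$$\tau\langle g,w\rangle\le h(\bar x+\tau w)+h(\bar x-\tau w)-2h(\bar x)=o(\tau).$$

Thus $\langle g,w\rangle\le0$ for every $w\perp V$, which means $g\in V$.

Suppose now that $\langle g,u-\bar x\rangle<0$ for some $u\in\Omega$. The orthogonal projection $v$ of $u-\bar x$ onto $V$ satisfies

$$\langle g,v\rangle<0,\qquad \langle a_i,v\rangle=s_i(u)\ge0\quad(i\in I). \tag{8}$$

Write $v=p-q$, where $p$ and $q$ are nonnegative combinations of the $a_i$ over disjoint subsets of $I$. By (8) and non-obtuseness,

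$$0\le\langle v,q\rangle=\langle p,q\rangle-\|q\|^2\le-\|q\|^2.$$

Hence $v=p\ne0$. So $\varphi(x)=\langle v,x-\bar x\rangle$ is a nontrivial nonnegative combination of the $s_i(x)$, $i\in I$, and is positive on $\operatorname{int}\Omega$.

For large $k$ we have $\langle g^k,v\rangle<0$. Since $Pz^k\to\bar x$, we also have $s_i(Pz^k)>0$ for $i\notin I$. By (8), $Pz^k+\tau v\in\Omega$ for small $\tau>0$, and (2) gives

$$\varphi(Pz^k)\ge\varphi(z^k)=\varphi(x^k)-\mu_k\langle g^k,v\rangle\ge\varphi(x^k).$$

By (5), the positive sequence $\varphi(x^k)$ is eventually nondecreasing. This contradicts $\varphi(x^k)\to\varphi(\bar x)=0$. □

We can now state the corrected theorem.

**THEOREM 3.5.** *Under (H), every sequence $\{x^k\}$ generated by the algorithm converges to a point $\bar x\in\Omega$. This point solves VIP$(F,\Omega)$ in each of the following cases:*

*(a) $\sum\varepsilon_k=\infty$, for instance $\varepsilon_k=1/(k+1)$;*

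*(b) $\bar x\in\operatorname{int}\Omega$;*

*(c) $\Omega$ is a non-obtuse polyhedron and $h$ is differentiable along segments.*

*The convergence statement and cases (b) and (c) apply in particular to Han's algorithm.*

*Proof.* If $\sum\mu_k=\infty$, Lemma 3.2 gives everything. This always happens in case (a), because $\{g^k\}$ is bounded. If $\sum\mu_k<\infty$, the sequence converges by Lemma 3.3. Then (7) and B2 give $F(\bar x)=0$ in case (b), and Lemma 3.4 settles case (c). □

**REMARK 3.6.** For $\Omega=R^n_+$ and $h=\eta$, Lemma 3.4 reduces to two observations. If $\bar x_i>0$, then $F_i(\bar x)=\lim\log(x_i^k/y_i^k)=0$ by (7). If $\bar x_i=0$ and $F_i(\bar x)<0$, then by (5) the positive sequence $x_i^k$ is eventually nondecreasing, which is impossible.

## 4. Counterexamples

In this section $\varepsilon_k\equiv0$ and $F$ is a nonzero constant. Thus $z^k$ is the orthogonal projection of $x^k$ onto the hyperplane through $y^k$ with normal $F$. The examples work for all $t$, $\sigma$, $c_k$ and all $y^k$ allowed by (4), including exact solutions of the subproblem.

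We begin by checking Han's hypotheses for the functions to be used. Polytopes are a natural test case: by Pauwels [9], they are the only compact domains on which a continuous Legendre function can satisfy B4.

**LEMMA 4.1.** *Let $\Omega$ be a polytope with nonempty interior, or $R^n_+$. Let $h=\eta$, or $h=\eta+\|\cdot-e\|$ with $e\in\partial\Omega$. If $F$ is constant, then B1–B4, A1 and A2 hold.*

*Proof.* B1 holds because $x\mapsto(s_i(x))_i$ is injective, and B2 is clear. For $h=\eta$, conditions B3, B4 and A2 follow term by term from

$$D_\eta(u,y)=\sum_i\Big(s_i(u)\log\frac{s_i(u)}{s_i(y)}-s_i(u)+s_i(y)\Big),$$

$$\langle\nabla\eta(y),y-x\rangle=\sum_i(1+\log s_i(y))(s_i(y)-s_i(x)).$$

The term $\|\cdot-e\|$ is convex, with gradient of norm one on $\operatorname{int}\Omega$. It adds a number in $[0,2\|u-y\|]$ to $D_\eta(u,y)$, and it preserves these three conditions.

For A1, minimize the continuous, strongly convex function

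$$y\mapsto c\big(\langle F-\nabla h(x),y\rangle+h(y)\big)+\tfrac12\|y-x\|^2$$

over $\Omega$. At a boundary point its directional derivative towards an interior point is $-\infty$. So the minimizer is interior, and the gradient vanishes there. □

**LEMMA 4.2.** *Let $\Omega$ be a polytope, $h=\eta$, and $F\equiv\gamma(a_1-\theta a_2)$ with $0<\gamma<1$ and $0\le\theta\le1$. Then $(x,y)=(x^k,y^k)$ satisfies*

$$0\le\langle a_1-\theta a_2,\,x-y\rangle\le\frac{\gamma}{1-\gamma}\big(s_1(x)+s_2(x)\big). \tag{9}$$

*Proof.* Put $d_i=|s_i(x)-s_i(y)|$ and $d=d_1+d_2$. By (6), $0\le\langle a_1-\theta a_2,x-y\rangle\le d$. The mean value theorem gives $|\log s_i(x)-\log s_i(y)|\ge d_i/(s_i(x)+d_i)$. Hence, by (6) and the Cauchy–Schwarz inequality,

$$\gamma d\ge\langle\nabla\eta(x)-\nabla\eta(y),x-y\rangle\ge\sum_{i=1}^2\frac{d_i^2}{s_i(x)+d_i}\ge\frac{d^2}{s_1(x)+s_2(x)+d}.$$

Therefore $(1-\gamma)d\le\gamma(s_1(x)+s_2(x))$, and (9) follows. □

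**EXAMPLE 4.3 (Theorem 3.6 of [7] is false).** In $R^2$ take

$$s_1=x_1+2x_2,\qquad s_2=x_1+x_2,\qquad s_3=1-2x_1-3x_2,$$

so that $\Omega$ is the triangle with vertices $(0,0)$, $(2,-1)$ and $(-1,1)$. Let $h=\eta$ and $F\equiv(0,\frac15)=\frac15(a_1-a_2)$. Then (1) is the problem of minimizing $x_2$ over $\Omega$, and its only solution is $(2,-1)$. By Lemma 4.1, (H) holds.

We claim that the iterates never leave

$$Q=\{x\in\operatorname{int}\Omega:\ x_1\le0\}$$

if they start there. Let $x=x^k\in Q$ and $y=y^k$. Then $x_2\ge s_2(x)>0$ and $s_1(x)+s_2(x)=2x_1+3x_2\le3x_2$. By (9), $0\le x_2-y_2\le\frac34x_2$. Thus

$$z^k=(x_1,y_2),\qquad 0<y_2\le x_2.$$

It follows that $s_3(z^k)\ge s_3(x)>0$ and $s_1(z^k)>s_2(z^k)$. There are two cases.

- If $s_2(z^k)\ge0$, then $z^k\in\Omega$ and $Pz^k=z^k$.
- If $s_2(z^k)<0$, the projection of $z^k$ onto the half-plane $\{s_2\ge0\}$ is $\rho(-1,1)$, where $\rho=(y_2-x_1)/2\in(0,1)$. This point belongs to $\Omega$, so it equals $Pz^k$.

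In both cases the first coordinate of $Pz^k$ is nonpositive. Hence $x^{k+1}\in Q$, as claimed.

So for every $x^0\in Q$, all iterates stay at distance at least $2$ from the only solution. By Theorem 3.5 they converge to a boundary point $\bar x$, and $\bar x_2\ge0$. This contradicts [7, Lemma 3.5]. It also contradicts [7, Lemma 3.4], since $\langle F,u-\bar x\rangle<0$ for any interior point $u$ with $u_2<0$.

In this example $h$ is differentiable along segments, but $\Omega$ has an obtuse angle. The next example shows that the other condition in Theorem 3.5(c) is needed as well.

**EXAMPLE 4.4.** Let $\Omega=R^2_+$, $e=(1,0)$, $h=\eta+\|\cdot-e\|$ and $F\equiv g=(\frac12,\frac12)$. The only solution is $0$, and (H) holds by Lemma 4.1.

Suppose that $x^k=e+p$, where $p$ is a positive multiple of $g$, and write $y^k=e+q$. Then $q\ne0$. If $\langle g,q\rangle\le0$, then $\langle p,q\rangle\le0$, and (6) together with the monotonicity of $\nabla\eta$ gives

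$$\|g\|\,\|p-q\|\ge\Big\langle\frac p{\|p\|}-\frac q{\|q\|},\,p-q\Big\rangle\ge\|p\|+\|q\|\ge\|p-q\|>0.$$

This is impossible because $\|g\|<1$. Hence $\langle g,q\rangle>0$, and

$$z^k=e+\frac{\langle g,q\rangle}{\|g\|^2}\,g$$

lies on the open ray $\{e+\xi g:\xi>0\}\subset\Omega$. So does $x^{k+1}$. A sequence started on this ray therefore stays at distance at least $1$ from the solution.

For the entropy of a polytope we can say exactly when Han's statement is true.

**PROPOSITION 4.5.** *Let $\Omega\subset R^n$, $n\ge2$, be a polytope with nonempty interior, written in the form (3) with one inequality per facet, and let $h=\eta$. Every sequence generated by Han's algorithm converges to a solution, for every $F$ satisfying (H), if and only if $\Omega$ is non-obtuse.*

*Proof.* Sufficiency is Theorem 3.5(c).

For necessity, call two facets adjacent if they share a face of dimension $n-2$. We first recall a classical fact about acute-angled polytopes (cf. [6]): if $\langle a_i,a_l\rangle\le0$ for all adjacent pairs, then $\Omega$ is non-obtuse. Indeed, given $i\neq j$, take $x$ in facet $j$ with $s_i(x)>0$ and put $x'=x-s_i(x)a_i/\|a_i\|^2$. Then $s_i(x')=0$, and $s_l(x')\ge s_l(x)\ge0$ for all $l$ adjacent to $i$. These conditions describe facet $i$, so $x'\in\Omega$. Hence $0\le s_j(x')=-s_i(x)\langle a_i,a_j\rangle/\|a_i\|^2$, which proves the fact.

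Thus, if $\Omega$ is not non-obtuse, it has adjacent facets, say $1$ and $2$, with $\langle a_1,a_2\rangle>0$. Let $\hat x$ be a relative interior point of their common face. Only $s_1$ and $s_2$ vanish at $\hat x$, and $a_1,a_2$ are linearly independent. Choose $\theta\in(0,1]$ so small that $v=a_1-\theta a_2$ satisfies $\langle a_1,v\rangle>0$ and $\langle a_2,v\rangle>0$. Then choose $\gamma\in(0,1)$ with

$$\frac\gamma{1-\gamma}\langle a_1+a_2,v\rangle<\|v\|^2.$$

Let $F\equiv\gamma v$, so that (H) holds by Lemma 4.1 and compactness. Start at $x^0=\hat x+\xi_0v\in\operatorname{int}\Omega$, with $\xi_0>0$ small.

If $x^k=\hat x+\xi v$ with $0<\xi\le\xi_0$, then (9) gives $0\le\langle v,x^k-y^k\rangle<\xi\|v\|^2$. So $z^k=\hat x+\xi'v$ with $0<\xi'\le\xi$. By induction, all iterates lie on the segment $[\hat x,x^0]$.

This segment contains no solution. Its points other than $\hat x$ are interior to $\Omega$, and $F\ne0$. At $\hat x$, any $w$ with $\langle a_1,w\rangle=0$ and $\langle a_2,w\rangle=1$ is a feasible direction, and $\langle F,w\rangle=-\gamma\theta<0$. □

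## 5. Conclusions

Under Han's hypotheses his algorithm always converges, but its limit need not solve the problem. Failure is possible only when the step lengths are summable and the limit lies on the boundary, and it does occur on a triangle for an open set of starting points.

The same short argument gives two repairs. One may keep the algorithm and assume that $\Omega$ is a non-obtuse polyhedron and that $h$ is differentiable along segments. Or one may keep the hypotheses and add $1/((k+1)(1+\|F(y^k)\|))$ to the step length, leaving the subproblem and its error criterion unchanged.
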